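# A guarantee for every vertex in the capacitated max k-cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Without capacities, local search divides a graph into $k$ subsets so that every vertex has at least a fraction $1-1/k$ of its edges cut. We show that nearly the same is possible with capacities. Given an unweighted graph on $n$ vertices and capacities $s_1\ge\dots\ge s_k$ with total $S\ge n$, a randomized local-search algorithm finds a feasible partition in which each vertex $v$ of the $i$-th subset has at most $\big(\frac{s_i}{S-s_2}+\epsilon\big)d(v)+C$ neighbors in that subset. Here $d(v)$ is the degree of $v$, and $C$ depends only on $k$ and $\epsilon$. For equal capacities we obtain the bound $(1+\epsilon)d(v)/(k-1)+C$, where $C$ depends on $\epsilon$ alone. This fraction is asymptotically optimal as $k$ grows. When $s_2/S$ is sufficiently small in terms of $k$ and $\alpha<1$, the term $s_2$ cannot be replaced by $\alpha s_2$.

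## 1 Introduction

Suppose that the $n$ vertices of a graph are to be divided among $k\ge2$ subsets with capacities $s_1\ge\dots\ge s_k$, whose total $S$ is at least $n$. An edge is cut if its ends lie in different subsets. The capacitated max $k$-cut problem asks for many cut edges in total. In the absence of capacities, local search achieves more than this. At a local optimum, *every vertex* has at least a fraction $1-1/k$ of its edges cut [7,10]. We ask how much of this guarantee survives when capacities are imposed. All graphs in this paper are simple and unweighted.

Gaur, Krishnamurti and Kohli [3] study a local search that exchanges pairs of vertices. They show that a partition satisfying their stopping rule cuts a fraction $1-1/k$ of all edges. With unequal capacities such a partition need not exist, as is seen from the complete graph with capacities $n-1$ and $1$. More generally, in a complete graph with $S=n$, a vertex of the $i$-th subset has about a fraction $s_i/S$ of its edges uncut. This fraction is the natural benchmark. An additive constant must also be allowed, because some leaves of a star may have to join its center.

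We show that the benchmark can be met at the price of one subset. For every $\epsilon>0$, we find a feasible partition in which each vertex $v$ of the $i$-th subset has at most

$$\Big(\frac{s_i}{S-s_2}+\epsilon\Big)d(v)+O\Big(\frac k\epsilon\log\frac1\epsilon\Big)$$

uncut edges (Theorem 1). The additive term does not depend on the graph. For equal capacities, a recursive version gives $(1+\epsilon)d(v)/(k-1)$ plus a constant that is also independent of $k$ (Theorem 2). Finally, the price is unavoidable when one subset dominates. For every $k$ and $\alpha<1$, the bound with $\alpha s_2$ in place of $s_2$ fails once $s_2/S$ is small enough (Theorem 3).

The algorithm starts from a random partition, which serves almost all vertices well. The remaining vertices must move, and their moves can set off a cascade that destroys the subset sizes. We stop the cascade by keeping one subset vacant in each of a bounded number of regions around these vertices. As we pass inward, the vertices of one subset are released into the subsets in which local search is already allowed. The vacated subset is then opened to local search in its turn. A vertex that stays fixed thus has almost no moving neighbors in its own subset.

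**Related problems.** For the total weight of the cut, Ageev and Sviridenko [1] give a $1/2$-approximation with arbitrary subset sizes. Guarantees for individual vertices have been studied mainly for bisections. Bollobás and Scott [2] conjectured that every graph has a bisection in which each vertex has at least $(d(v)-1)/2$ cut edges. Ji, Ma, Yan and Yu [6] disproved this and proposed a version with a larger additive constant.

The closest work is that of Ma and Wu [11]. They prove that every graph has a bisection in which each vertex has a fraction $1/4-o(1)$ of its edges cut, which is half of the benchmark. Their approach extends to several subsets of prescribed sizes, and they identify the factor of two as a barrier for it. If $k$ is a power of two, repeated use of their bisections leaves a fraction of about $k^{-0.415}$ uncut at each vertex. We obtain $(1+\epsilon)/(k-1)$, against a lower bound of $1/k$. We borrow from [11] the idea of bounding the total degree of the vertices that a random partition serves badly. The repair that follows this step is different. The construction in Section 4 begins with a device of Kühn and Osthus [8], who attach vertices to all subsets of a given size of a fixed set.

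Discrepancy methods attain the benchmark with an additive error that grows with $n$; see Li, Micha, Nikolov and Shah [9]. Such a bound says nothing about vertices of small degree. Hajnal and Szemerédi [4] show that equal subsets can cut every edge if all degrees are below $k$. Theorem 2 is an approximate counterpart in which each vertex is judged by its own degree, however large the other degrees may be.

**Applications.** In the scheduling and stowage problems of [3], vertices are commercials or containers, and edges are conflicts. A large cut may concentrate the unresolved conflicts on a few items. Our bound limits the unresolved conflicts of each item separately. Because of the additive constant, it is informative when the subsets are large.

## 2 A layered local-search algorithm

Let $G=(V,E)$ have $n$ vertices. For $X\subseteq V$, let $N(X)$ be the set of neighbors of $X$, and let $\mathrm{vol}(X)=\sum_{v\in X}d(v)$. We call the index of the subset containing a vertex its *color*, and write $d_c(v)$ for the number of neighbors of $v$ with color $c$.

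Let $p_i=s_i/S$. Choose target sizes $n_i\in\{\lfloor p_in\rfloor,\lceil p_in\rceil\}$ with sum $n$. Then $n_i\le s_i$. Put

$$\theta_i=\frac{s_i}{S-s_2}=\frac{p_i}{1-p_2}.$$

Fix $0<\epsilon\le1/2$, and let

$$\delta=\frac\epsilon8,\qquad \gamma=\frac{\epsilon}{10k},\qquad \lambda=\frac{\gamma^3}{20k},\qquad C=A\,\frac k\epsilon\ln\frac1\epsilon,$$

where $A$ is a sufficiently large absolute constant. We describe the algorithm for $n\ge\lambda^{-3}$. Smaller graphs are treated in the proof of Theorem 1.

Let $m$ be the number of indices with $p_i\ge\gamma$, or let $m=2$ if there is only one. The colors $1,3,4,\dots,m$ are *early*, and the colors $2,m+1,\dots,k$ are *late*. Let $q$ be the sum of $p_c$ over the late colors, so that $q\le p_2+k\gamma\le 1/2+\epsilon/10$. For $i,t\le m$, put

$$\rho_i=\frac{p_i}{1-q},\qquad P_t=\rho_1+\dots+\rho_t.$$

The numbers $\rho_i$ of the early colors are at least $\gamma$, and they sum to one. Moreover,

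$$1\ge\rho_1\ge\dots\ge\rho_m,\qquad \rho_i=\theta_i\Big(1+\frac{q-p_2}{1-q}\Big)\le\theta_i+\frac\epsilon4. \tag{1}$$

**Initialization.** Independently give each vertex $v$ two independent labels. The first label $\sigma(v)$ equals the early color $i$ with probability $\rho_i$. The second label $\pi(v)$ equals the late color $c$ with probability $p_c+\gamma$, and equals $0$ with the remaining probability.

A *test* is one of the conditions $\sigma=i$ for $i$ early, $\sigma\le t$ for $t\le m$, or $\pi=c$ for $c$ late. There are at most $2k$ tests. Call $v$ *atypical* if some test of probability $\varphi$ is passed by more than $(\varphi+\delta)d(v)+C$ of its neighbors. Let $B$ be the set of atypical vertices. Redraw all labels until the following conditions hold.

(a) $\mathrm{vol}(B)\le(\delta/2)^{2k}\lambda n/2$.

(b) For each early $i$ and late $c$, the sizes of $\{v:\sigma(v)=i\}$ and $\{v:\sigma(v)=i,\ \pi(v)=c\}$ are within $\lambda n$ of their expectations.

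**Layering.** Let $J=2m-1$ and $R_J=B$. For $j=J-1,\dots,3$, let

$$R_j=R_{j+1}\cup\{v:\ v\text{ has more than }\delta d(v)\text{ neighbors in }R_{j+1}\}.$$

Put $R=R_3$. The *level* of $v\in R$ is the largest $j$ with $v\in R_j$. Vertices outside $R$ have level $2$.

A vertex $v$ of level $j$ is *released* if $\sigma(v)\le\lceil j/2\rceil$. It then receives the list of colors $\{1,\dots,\lfloor j/2\rfloor\}$ and the initial color $1$. Every other vertex is *fixed* and has color $\sigma(v)$.

**Iterative step.** Look for a released vertex $v$, of current color $i$, and a color $c$ on its list such that

$$\frac{d_c(v)}{\rho_c}\le\frac{d_i(v)}{\rho_i}-1.$$

If there is one, give $v$ the color $c$ and repeat.

**Termination.** When no such move remains, call the vertices outside $R\cup N(R)$ *remote*. Give some remote vertices $v$ with $\pi(v)\ne0$ the color $\pi(v)$, in such a way that each color $i$ is used exactly $n_i$ times. Lemma 2 shows how to choose them.

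Let $e_c$ be the number of edges with both ends of color $c$. Each iterative step lowers $\sum_{c\le m}e_c/\rho_c$ by at least one. Hence there are at most $|E|/\gamma$ steps.

## 3 Worst-case analysis

We first bound the number of uncut edges at each vertex when the search stops.

**Lemma 1** *After the last iterative step, every vertex $v$ of color $i$ satisfies*

$$d_i(v)\le(\rho_i+2\delta)d(v)+C+1.$$

*Proof* The label $\sigma$ never equals $2$, and $\rho_{t+1}\le\rho_2$ for $t\geq1$. Therefore

$$\Pr[\sigma\le t+1]=P_{t+1}-\rho_2\le P_t\qquad(1\le t\le m-1). \tag{2}$$

In particular, $P_{m-1}\ge1$.

Suppose that $v$ is released and has the list $\{1,\dots,t\}$. Then $d_i(v)/\rho_i\le d_c(v)/\rho_c+1$ for all $c\le t$. Multiplying by $\rho_c$ and summing gives

$$d_i(v)\le\frac{\rho_i}{P_t}\sum_{c\le t}d_c(v)+1. \tag{3}$$

If $v$ has level $J$, then it is released with $t=m-1$, and (3) gives $d_i(v)\le\rho_id(v)+1$.

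Now let $v$ have level $j<J$. Then $v$ is typical. Since $v\notin R_{j+1}$, at most $\delta d(v)$ of its neighbors have level greater than $j+1$. Let $u$ be a neighbor of level at most $j+1$.

Suppose first that $v$ is fixed, so that $i=\sigma(v)>\lceil j/2\rceil$. If $u$ is released, its color is at most $\lfloor(j+1)/2\rfloor=\lceil j/2\rceil<i$. Thus $u$ can have color $i$ only if $\sigma(u)=i$. As $v$ is typical,

$$d_i(v)\le(\rho_i+\delta)d(v)+C+\delta d(v).$$

Suppose next that $v$ is released, and let $t=\lfloor j/2\rfloor$. If $u$ is fixed and has color at most $t$, then $\sigma(u)\le t$. If $u$ is released, then $\sigma(u)\le\lceil(j+1)/2\rceil=t+1$. Thus $u$ can have color at most $t$ only if $\sigma(u)\le t+1$. As $v$ is typical, (2) gives

$$\sum_{c\le t}d_c(v)\le(P_t+2\delta)d(v)+C.$$

We substitute this in (3) and use $\rho_i\le P_t$. □

We next show that the search has disturbed few vertices, so that the target sizes can be met.

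**Lemma 2** *The termination step can be carried out in polynomial time.*

*Proof* Counting the edges from $R_j\setminus R_{j+1}$ to $R_{j+1}$ shows that

$$\mathrm{vol}(R_j)\le(1+1/\delta)\,\mathrm{vol}(R_{j+1}).$$

By (a), $\mathrm{vol}(R)\le\lambda n/2$. No vertex of $R$ is isolated, so $|R\cup N(R)|\le\lambda n$. Every vertex $v\notin R$ has color $\sigma(v)$.

For $i$ early and $c$ late, let $u_{ic}$ be the number of remote vertices with $\sigma=i$ and $\pi=c$. By (b),

$$u_{ic}\ge\rho_i(p_c+\gamma)n-2\lambda n\ge(\rho_ip_c+\gamma^2-2\lambda)n. \tag{4}$$

Let $a_i$ be the current size of the early color $i$ minus $n_i$. Let $b_c$ be $n_c$ minus the current size of the late color $c$. We need integers $0\le x_{ic}\le u_{ic}$ with

$$\sum_cx_{ic}=a_i,\qquad\sum_ix_{ic}=b_c.$$

This is a transportation problem with integer data, so it suffices to exhibit a fractional solution.

If $m=2$, all vertices have color $1$ and $\rho_1=1$. Then $x_{1c}=n_c$ is a solution by (4).

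If $m\ge3$, then $q\ge p_2\ge\gamma$. Using (b), $\rho_i-p_i=\rho_iq$ and $\lambda n\ge1$, we obtain

$$|a_i-\rho_iqn|\le3\lambda n,\qquad|b_c-p_cn|\le2\lambda n.$$

Hence all $a_i$ and $b_2$ are positive. For $c>m$ we have $b_c=n_c\ge0$. Let $M=\sum_ia_i=\sum_cb_c$, and put $x_{ic}=a_ib_c/M$. These numbers have the required sums. Also,

$$\frac{a_i}M\le\frac{\rho_iq+3\lambda}{q-2k\lambda}\le\rho_i+\frac{6k\lambda}\gamma=\rho_i+0.3\gamma^2.$$

It follows that $x_{ic}\le(\rho_ip_c+2\lambda+0.3\gamma^2)n\le u_{ic}$. □

The two lemmas give the main result.

**Theorem 1** *Let $0<\epsilon\le1/2$. For every graph on $n$ vertices and all capacities $s_1\ge\dots\ge s_k$ with total $S\ge n$, there is a partition $V_1,\dots,V_k$ with $|V_i|=n_i\le s_i$ such that*

$$d_i(v)\le\Big(\frac{s_i}{S-s_2}+\epsilon\Big)d(v)+C+1\qquad\text{for all $i$ and all }v\in V_i,$$

*where $C=O\big(\frac k\epsilon\log\frac1\epsilon\big)$. It can be found in expected time polynomial in the input size and $1/\epsilon$.*

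*Proof* Let $n\ge\lambda^{-3}$. By Hoeffding's inequality [5], a vertex of degree $d\ge1$ is atypical with probability at most

$$2k\exp\big(-2(\delta d+C)^2/d\big)\le2k\,e^{-4\delta C}e^{-2\delta^2d}.$$

Since $de^{-2\delta^2d}\le1/(2\delta^2)$, the expectation of $\mathrm{vol}(B)$ is at most $k\delta^{-2}e^{-4\delta C}n$. For large $A$ this is at most a quarter of the bound in (a). Thus (a) fails with probability at most $1/4$. Condition (b) fails with probability at most $4k^2e^{-2\lambda^2n}\le1/4$. The expected number of draws is therefore at most two.

By Lemma 2, the algorithm produces the sizes $n_i$. By Lemma 1 and (1), the claimed inequality holds before the termination step. In that step, a vertex that keeps an early color gains no neighbor of its color. A vertex that already has a late color lies in $R$, so none of its neighbors is recolored.

Finally, let $v$ be recolored with the late color $c$. It has no neighbor in $R$, so all its neighbors of color $c$ have $\pi=c$. Since $v$ is typical,

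$$d_c(v)\le(p_c+\gamma+\delta)d(v)+C\le(\theta_c+\epsilon)d(v)+C.$$

If $n<\lambda^{-3}$, take instead a uniformly random partition with sizes $n_i$. The expectation of $d_i(v)$ is at most $p_id(v)+1$. Hoeffding's inequality also holds for sampling without replacement. So $d_i(v)$ exceeds its expectation by more than $\epsilon d(v)+C$ with probability at most $e^{-4\epsilon C}$. For large $A$ we have $nke^{-4\epsilon C}\le1/2$, and the partition has the claimed property with probability at least $1/2$. □

For equal capacities, the additive term can be made independent of $k$.

**Theorem 2** *For every $0<\epsilon\le1$ there is a constant $C_\epsilon$ with the following property. For every $k\ge2$, every graph has a partition into $k$ subsets of sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ in which each vertex $v$ has at most*

$$\frac{1+\epsilon}{k-1}\,d(v)+C_\epsilon$$

*neighbors in its own subset. For fixed $\epsilon$, it can be found in expected time polynomial in $n$ and $k$.*

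*Proof* Let $K$ be sufficiently large in terms of $\epsilon$. If $k\le K$, apply Theorem 1 with error $\epsilon/(2k)$. This gives the bound

$$\frac{1+\epsilon/2}{k-1}\,d(v)+C_0, \tag{5}$$

where $C_0$ depends only on $\epsilon$.

If $k>K$, let $g=\lfloor k^{1/8}\rfloor$ and write $k=k_1+\dots+k_g$ with the terms as equal as possible. Apply Theorem 1 with $g$ subsets, capacities proportional to the $k_j$, and error $g^{-2}$. Since $1/(2g)\le k_j/k\le2/g$, a vertex of the $j$-th subset has at most

$$\frac{k_j}k\Big(1+\frac6g\Big)d(v)+g^4 \tag{6}$$

neighbors there. Recursively divide the graph induced by this subset into $k_j$ subsets. Its order lies between $k_j\lfloor n/k\rfloor$ and $k_j\lceil n/k\rceil$, so the final sizes are correct.

Follow a vertex $v$ through the recursion. At depth $l$, let $D_l$ be its degree and $\kappa_l$ the number of subsets required, and put $g_l=\lfloor\kappa_l^{1/8}\rfloor$. Let $h$ be the first depth with $\kappa_h\le K$. For $l<h$ we have $\kappa_{l+1}\ge\kappa_l/(2g_l)\ge g_l^7/2$, so (6) gives

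$$\frac{D_{l+1}}{\kappa_{l+1}}\le\Big(1+\frac6{g_l}\Big)\frac{D_l}{\kappa_l}+\frac1{g_l}.$$

Also $\kappa_{l+1}\le\kappa_l/2^8$, which implies $\sum_{l<h}1/g_l\le4K^{-1/8}$. Therefore

$$\frac{D_h}{\kappa_h}\le\exp\big(24K^{-1/8}\big)\Big(\frac{d(v)}k+1\Big).$$

At depth $h$ we use (5), with $\kappa_h\ge K^{7/8}/2$ subsets and degree $D_h$. For large $K$, the resulting bound is at most $(1+\epsilon)(d(v)/k+1)+C_0$. □

## 4 Tightness of the bound

We now show that the term $s_2$ in Theorem 1 cannot be reduced when the first subset dominates. The construction produces a cascade that no partition can stop.

**Theorem 3** *For all $k\ge2$ and $0\le\alpha<1$ there is $p_0>0$ with the following property. Let $p_1\ge\dots\ge p_k>0$ have sum one, with $p_2\le p_0$, and let $C\ge0$. Then there are arbitrarily large graphs in which no partition with $|V_i|\le\lceil p_in\rceil$ satisfies*

$$d_i(v)\le\frac{p_i}{1-\alpha p_2}\,d(v)+C\qquad\text{for all $i$ and all }v\in V_i. \tag{7}$$

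Applying the theorem with a slightly larger $\alpha$ shows that a sufficiently small extra term $\epsilon d(v)$ in (7) does not help.

*Proof* Put $\eta_i=p_i/(1-\alpha p_2)$, $\eta=\eta_2$, $Q=\sum_{c\ge3}\eta_c$ and $\beta=1-\alpha$. Since $\sum_i\eta_i=1+\alpha\eta$,

$$1-\eta_1=Q+\beta\eta\le k\eta. \tag{8}$$

Let $r=\lceil4/\beta\rceil$ and $\xi=\beta/(8k)$. Choose $p_0$ so small that

$$k\eta\le\frac{\xi}{6(4r+2)(r+1)}. \tag{9}$$

Let $a$ be a large integer, and set

$$t=\lceil2k\eta(r+1)a\rceil,\qquad z=\lfloor\xi a/2\rfloor,\qquad\mu_c=\eta_c(1+\xi)a+C+1.$$

For large $a$ we have $(4r+2)t\le\xi a/2$ and $k(C+1)\le\beta\eta a/8$. Hence

$$\mu_2\le2\eta a,\qquad\sum_{c\ge3}\mu_c\le(Q+\beta\eta/4)a. \tag{10}$$

*The graph.* Start with a clique $X$, divided into $g$ groups of $2ra$ vertices, where $g$ is large in terms of all preceding parameters. Consider the $L=g\binom{2ra}{ra}$ sets of $ra$ vertices that lie within one group. Take a complete binary tree of height $H$, where $L\le2^H<2L$. Assign one of these sets to each leaf, using every set once or twice, and call it the *block* of that leaf.

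A tree node of height $h\ge1$ has $4^h$ new blocks. Each consists of $r$ disjoint cliques of size $a$, called *cells*. For each cell $Y$ of the node and each of the two children of the node, add a new clique of size $t$, called a *link*. Join it completely to $Y$ and to one block of that child. Distribute the links so that each block of the child is joined to exactly $4r$ of them. Finally, join each block of the root completely to its own set of $z$ new vertices, called *outputs*.

A vertex of a cell has degree at most $a+(4r+2)t+z\le(1+\xi)a$. The number of neighbors that a vertex of $X$ has outside $X$ is bounded independently of $g$. The order of the graph satisfies

$$n\le 2ra\,g+\sum_{h=1}^H2^{H-h}4^h(ra+2rt)+4^Hz\le7ra\,4^H. \tag{11}$$

*The cascade.* Consider any partition satisfying (7). Each cell is a clique, so it contains at most $\mu_c$ vertices of color $c$. Call a block *clean* if it has no vertex of color $2$ and at most $r\mu_c$ vertices of each color $c\ge3$.

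For large $g$, the vertices of $X$ have degree at most $2|X|$. Thus $X$ contains at most $k(2\eta|X|+C+1)<|X|/2$ vertices of colors other than $1$. Some group therefore has $ra$ vertices of color $1$, and so some leaf has a clean block.

We claim that if a link $T$ is joined to a cell $Y$ and to a clean block $I$ of a child, then $Y$ has no vertex of color $2$. The vertices of $T$ have degree $D=(r+1)a+t-1$, and each has the closed neighborhood $W=T\cup Y\cup I$.

At least $(1-\eta_1)D-C$ vertices of $W$ have a color other than $1$. If $T$ contains a vertex of color $1$, this follows from (7). Otherwise it follows from $t\ge k\eta D$ and (8).

For each $c\ge3$, at most $(r+1)\mu_c$ vertices of $W$ have color $c$. If $T$ contains a vertex of color $c$, this follows from (7) and $D\le(1+\xi)(r+1)a$. Otherwise it follows from the bounds for $Y$ and $I$.

By (8) and (10), the number of vertices of color $2$ in $W$ is therefore at least

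$$(Q+\beta\eta)(r+1)a-C-(Q+\beta\eta/4)(r+1)a\ \ge\ 3\eta a-C\ >\ \mu_2.$$

They all lie in the clique $T\cup Y$. A vertex of $Y$ with color $2$ would thus violate (7). This proves the claim.

Consequently, if all blocks of a node are clean, then so are all blocks of its parent. Starting from the clean leaf, we conclude that all blocks of the root are clean.

An output has degree $ra$. By (8) and (10), the number of its neighbors with a color other than $1$ is at most

$$(Q+\beta\eta/4)ra<(1-\eta_1)ra-C.$$

Hence no output has color $1$. By (11), there are $4^Hz\ge\xi n/(21r)$ outputs. By (9), the subsets $V_2,\dots,V_k$ can together hold at most $kp_2n+k\le\xi n/(100r)+k$ vertices. For large $g$ they cannot hold all the outputs. □

We end with what these results leave open. For equal capacities, the best fraction of uncut edges that can be guaranteed at every vertex, up to $\epsilon d(v)$ and an additive constant, lies between $1/k$ and $1/(k-1)$. We have not determined it exactly. For $k=2$ our bound is trivial, so it does not improve the bisection theorem of [11]. The proof of Lemma 2 bounds the size of a neighborhood by a sum of degrees, and we do not know whether Theorem 1 has a counterpart for arbitrary edge weights.
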